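# Inequity Aversion Pricing over General Price Sets: Tight Bounds under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inequity aversion pricing, each node of a social network receives either no offer or a price from a set $P=\{p_1<\dots<p_k\}$, and the offers to neighbors must obey given, possibly non-symmetric, difference bounds. For single-value revenue functions, the best single price approximates the optimal revenue within the factor $P_k=\sum_i (p_i-p_{i-1})/p_i$, where $p_0=0$. Amanatidis, Fulla, Markakis and Sornat improved this to $P_k+p_1/p_2-1$. We study how much further one can go, assuming the Unique Games Conjecture in all our lower bounds.

We first show that, as a guarantee for all price sets, their factor cannot be lowered even by an additive constant. This holds even when almost the whole sum of the values can be collected. Next, for price sets with $P_k\le\lambda$ and $p_k/p_1\le K$, where $K\ge e^{\lambda-1}$, we show that the optimal worst-case factor is $(\frac12+o(1))(\lambda+\min\{\lambda,\ln K/\ln\lambda\})$ as $\lambda\to\infty$. Finally, for every set of three prices with $2p_1\le p_2\le\sqrt{p_1p_3}$, we show that the optimal factor is exactly $1+\frac{p_2(p_3-p_1)}{2p_3(p_1+p_2)}$. For $P=\{1,2,3\}$ we place it between $101/84$ and $11/9$.

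## 1 Introduction

A seller can earn more by charging different customers different prices. Customers talk to each other, however, and resent paying much more than their friends. Alon, Mansour and Tennenholtz [AMT13] modeled this by bounding the price difference along each edge of a social network. The seller may also withhold the offer from a node, which removes the constraints on its edges.

Amanatidis, Fulla, Markakis and Sornat [AFMS21] studied the case where each customer buys whenever the price is at most her value. They solved the problem exactly for two prices. For an arbitrary price set they obtained a $1/(P_k+p_1/p_2-1)$ fraction of the optimal revenue. They also proved NP-hardness for three prices, and APX-hardness for some larger constant number of prices.

These results leave a wide gap. The guarantee is barely better than that of a single price, which ignores the network, while the hardness results are compatible with a factor very close to 1.

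**Contribution:** We say that an algorithm has *factor* $\rho\ge1$ if it always earns at least $\mathrm{OPT}/\rho$. Our algorithmic guarantees are unconditional. Our hardness results assume the Unique Games Conjecture (UGC) [Kho02]. They hold for fixed price sets and unit demands, and they use non-symmetric difference bounds, as the model allows.

1. *The guarantee of [AFMS21] is tight* (Theorem 6.6). For every integer $L\ge2$ and every $\varepsilon>0$ there is a price set with $P_k\le L+\varepsilon$ on which it is NP-hard to tell whether a $1-\varepsilon$ fraction of the sum of the values can be collected, or at most a $(1+\varepsilon)/L$ fraction. On these price sets, differential pricing can multiply the revenue by almost $L$, yet no efficient algorithm has a noticeably better guarantee than a single price.

2. *The possible improvement is governed by the spread $p_k/p_1$* (Theorems 5.1 and 6.7). Let
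$$\Phi(\lambda,K)=\tfrac12\Big(\lambda+\min\Big\{\lambda,\frac{\ln K}{\ln\lambda}\Big\}\Big).$$
Over price sets with $P_k\le\lambda$ and spread at most $K$, the optimal worst-case factor is $(1+o(1))\Phi(\lambda,K)$ as $\lambda\to\infty$, uniformly in $K\ge e^{\lambda-1}$. This is the relevant range, since $P_k\le1+\ln(p_k/p_1)$. Thus a single price becomes asymptotically optimal in the worst case exactly when $K\ge\lambda^{(1-o(1))\lambda}$.

3. *Exact thresholds for three prices* (Theorems 4.1 and 6.8). We determine the optimal factor whenever $2p_1\le p_2\le\sqrt{p_1p_3}$. The set $\{1,2,3\}$ lies outside this range. There our bounds do not meet, but they differ by less than 2% (Theorem 6.9).

| $P$ | $\{1,2,3\}$ | $\{1,2,4\}$ | $\{1,2,5\}$ | $\{1,3,9\}$ |
|---|---|---|---|---|
| Factor of [AFMS21] | 4/3 | 3/2 | 8/5 | 5/3 |
| Factor of Algorithm 1 | 11/9 | 5/4 | 19/15 | 4/3 |
| Hard below (under UGC) | 101/84 | 5/4 | 19/15 | 4/3 |

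*Table 1: Bounds for some sets of three prices.*

**Related Work:** The closest work is [AFMS21], whose bounds are described above. Flammini, Mauro and Tonelli [FMT18] study fair price discrimination in multi-unit markets. Flammini, Mauro, Tonelli and Vinci [FMTV20] study inequity aversion in such markets, and rule out constant-factor approximations of the revenue under UGC. To our knowledge, the literature contains no matching bounds for a fixed set of three or more prices.

Kumar, Manokaran, Tulsiani and Vishnoi [KMTV11], building on Khot and Regev [KR08], showed that linear programs are optimal under UGC for strict covering and packing problems. Proposition 3.2 and Theorem 6.3 adapt their method to pricing. Our main contribution lies in the examples and roundings that evaluate the resulting integrality gap. The chains in Section 6.2 are inspired by Svensson's hardness result for DAG Vertex Deletion [Sve13]. We also use equal-revenue weights, as in [GHKSW06, AFMS21], and a threshold at $1/2$ in the spirit of Nemhauser and Trotter [NT75].

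A proof of UGC was announced in a recent preprint [OAI26]. We keep the assumption explicit; given that result, it can be dropped throughout.

## 2 Definitions and Preliminaries

Let $P=\{p_1<\dots<p_k\}$ be a set of positive integers. An instance consists of nodes $v\in V$ with values $\operatorname{val}(v)\in P$, and integer bounds $\alpha(u,v)\ge0$ for ordered pairs of nodes. A missing edge is represented by $\alpha(u,v)=\alpha(v,u)=p_k$, and we put $\alpha(v,v)=0$.

A price vector assigns $\pi_v\in P\cup\{\bot\}$ to each node, where $\bot$ means no offer. An offer above the value earns nothing and can be replaced by $\bot$, so we only consider vectors with no such offers. A node is *served* if $\pi_v\ne\bot$. The vector is *feasible* if $\pi_u-\pi_v\le\alpha(u,v)$ for all served $u,v$.

**Inequity Aversion Pricing:** Find a feasible price vector that maximizes the sum of the prices of the served nodes.

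It is convenient to allow positive rational weights, so that a served node contributes $w_v\pi_v$. An integer weight $w_v$ can be simulated by $w_v$ mutually unconstrained copies of $v$, each with the constraints of $v$. The optimum is unchanged, since all copies can take the offer of the most profitable one.

Let $\mathrm{OPT}$ be the optimal revenue, let $\mathrm{MAX}=\sum_v w_v\operatorname{val}(v)$, and let $R_{\mathrm{SP}}$ be the revenue of the best single price. As observed in [AFMS21],
$$\mathrm{MAX}=\sum_{i=1}^k(p_i-p_{i-1})\sum_{v:\operatorname{val}(v)\ge p_i}w_v\;\le\;P_k\,R_{\mathrm{SP}}.\tag{1}$$

## 3 Warmup: Fractional Offers

A *fractional offer* is a non-negative rational vector $x$ indexed by $P$, of total mass at most 1. We view it as a distribution that puts the remaining mass on $\bot$. Write $x[\ge p]$ and $x[\le p]$ for its mass on prices at least $p$ and at most $p$. Define
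$$d(x,y)=\max\big(\{0\}\cup\{p-q:\ p,q\in P,\ x[\ge p]+y[\le q]>1\}\big).$$

Our linear program chooses for each node a fractional offer $x_v$ supported on prices at most $\operatorname{val}(v)$. It maximizes $\sum_v w_v\sum_p p\,x_v(p)$ subject to
$$x_u[\ge p]+x_v[\le q]\le1\qquad\text{whenever } p-q>\alpha(u,v).\tag{2}$$
Equivalently, $d(x_u,x_v)\le\alpha(u,v)$ for all $u,v$. Its optimum $\mathrm{LP}$ satisfies $\mathrm{OPT}\le\mathrm{LP}\le\mathrm{MAX}$. Let $g(P)$ be the supremum of $\mathrm{LP}/\mathrm{OPT}$ over weighted instances with price set $P$.

A *profile* is a finite list of nodes, each with a value, a weight, and a fractional offer supported on prices up to that value. We regard it as an instance by setting $\alpha(u,v)=d(x_u,x_v)$, and we write $F$ for the objective value of its offers. Tightening $\alpha$ cannot increase $\mathrm{OPT}$, so $g(P)$ is also the supremum of $F/\mathrm{OPT}$ over profiles.

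**Lemma 3.1.** *Let $u,v$ be served by a feasible price vector of a profile.*

*(a) If the total masses of $x_u$ and $x_v$ sum to at most 1, then $\pi_u=\pi_v$.*

*(b) If the smallest price $q$ in the support of $x_v$ is at most $\operatorname{val}(u)$, then $\pi_v\ge q-(\operatorname{val}(u)-\pi_u)$.*

*Proof.* In (a), $d$ vanishes in both directions. For (b), if $x_u[\ge p]+x_v[\le p']>1$ then both terms are positive, so $p\le\operatorname{val}(u)$ and $p'\ge q$. Hence $\pi_u-\pi_v\le d(x_u,x_v)\le\operatorname{val}(u)-q$. ∎

**Proposition 3.2.** *For every fixed $P$ and $\varepsilon>0$, there is a polynomial-time algorithm with factor $g(P)+\varepsilon$.*

*Proof.* Solve the linear program and round each $x_v(p)$ down to a multiple of a small constant $\delta$. This preserves (2), and by (1) it loses at most $\delta k\,\mathrm{MAX}\le\delta kP_k\,\mathrm{OPT}$. Merge nodes with the same value and rounded offer, adding their weights. The resulting profile has constant size, so we can solve it by enumeration. Giving each original node the price of its class is feasible and earns at least $(1-\delta kP_k)\mathrm{OPT}/g(P)$. ∎

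## 4 An Approximation Algorithm for Three Prices

In this section $k=3$, and we write a fractional offer as $(x_1,x_2,x_3)$. Given a solution of the linear program and thresholds $0\le t\le s\le1$, let $\pi(s,t)$ offer a node

- $p_1$ if $x_1>s$;
- $p_2$ if $x_1+x_2>t$ and $x_2+x_3>1-s$;
- $p_3$ if $x_3>1-t$;
- $\bot$ otherwise.

The first three cases are disjoint because $x_1+x_2+x_3\le1$. A node receives $p_i$ only if $x[\ge p_i]>0$, so no offer exceeds a value. If $u$ receives $p$ and $v$ receives $q<p$, then $x_u[\ge p]+x_v[\le q]>1$. By (2), the vector $\pi(s,t)$ is therefore feasible.

> **Algorithm 1.**
> 1. Solve the linear program.
> 2. Return the best of the single price $p_1$, the vectors $\pi(t,t)$ for $t\in[0,1]$, and the vectors $\pi(1-t,t)$ for $t\in[0,\frac12]$.

These vectors change at only $O(|V|)$ values of $t$, so the algorithm runs in polynomial time. Put
$$\rho(P)=1+\frac{p_2(p_3-p_1)}{2p_3(p_1+p_2)}.$$

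**Theorem 4.1.** *If $p_2\ge2p_1$, then Algorithm 1 earns at least $\mathrm{LP}/\rho(P)$.*

*Proof.* Let $\phi=p_1/p_2\le\frac12$, $\theta=p_1/p_3<\phi$, and $\zeta=\frac1{2(1+\phi)}<\frac12$. Let $\nu$ be the measure with density 1 on $[\zeta,1-\zeta]$, density $1-\theta$ on $[1-\zeta,1]$, and no other mass. Combine the candidate vectors as follows:

- the single price $p_1$ has weight $\zeta$;
- the vectors $\pi(1-t,t)$ have density 1 on $t\in[0,\zeta]$;
- the vectors $\pi(t,t)$ are weighted by $\nu$.

The total weight is $1+(1-\theta)\zeta=\rho(P)$. It suffices to show that, integrated over this combination, each node pays at least $p_1x_1+p_2x_2+p_3x_3$.

Fix a node. Write $\bar x_i=\min\{x_i,\zeta\}$, $c=x_1+x_2$ and $\ell=1-x_2-x_3$. The threshold $s$ has total density at least 1 on $[\zeta,1]$, so the node pays $p_1$ with weight at least $\max\{\zeta,x_1\}=x_1+\zeta-\bar x_1$. From the density of $t$, it pays $p_3$ with weight $x_3-\theta\bar x_3$. It pays $p_2$ with weight
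$$B=\min\{\zeta,\;x_1+x_2,\;x_2+x_3\}+\nu((\ell,c)),$$
where the interval is empty if $c\le\ell$. Since $\theta p_3=p_1=\phi p_2$, it remains to prove
$$B+\phi\zeta\;\ge\;x_2+\phi(\bar x_1+\bar x_3).\tag{3}$$

*Case (i): the minimum in $B$ is $x_2+x_i$ for some $i\in\{1,3\}$.* Then (3) follows from $x_i\ge\phi\bar x_i$ and $\zeta\ge\bar x_{4-i}$.

*Case (ii): the minimum is $\zeta$, and $\ell\ge\zeta$.* We have $\zeta+\phi\zeta=\frac12$, and $\nu$ has density at least $\frac12$ on $[\zeta,1]$. Hence
$$B+\phi\zeta\ge\tfrac12+\tfrac12(c-\ell)=x_2+\tfrac12(x_1+x_3),$$
and (3) follows from $\phi\le\frac12$.

*Case (iii): the minimum is $\zeta$, and $\ell<\zeta$.* Here $c\ge\zeta$, so $B=c-\theta\max\{0,c-1+\zeta\}$. Using $\theta\le\phi$ and $x_3\le1-c$, we get
$$B+\phi\zeta\ge c+\phi\min\{\zeta,1-c\}\ge x_1+x_2+\phi\bar x_3,$$
which implies (3). ∎

## 5 An Approximation Algorithm for General Price Sets

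If the linear program assigns a node more than half a unit of mass, we try to serve it at a discount. Discounts allow nodes of very different values to be served together. This fails just above a wide gap in $P$, where no moderate discount exists, but the spread limits the number of such gaps.

The algorithm has parameters $\eta\in(0,\frac12]$ and $\Gamma\ge2$. Let $D=1+\lceil2\log_2(1/\eta)\rceil$.

> **Algorithm 2.**
> 1. Solve the linear program. Let $c_v$ be the largest price with $x_v[\ge c_v]>\frac12$, or 0 if there is none.
> 2. Call $v$ *flexible* if $c_v>\eta\operatorname{val}(v)$ and $P$ meets $[c_v/(2\Gamma),(1-\eta)c_v]$. Let $B_i$ be the set of flexible nodes with $2^i\le c_v<2^{i+1}$.
> 3. For each non-empty $B_i$, let $b_i$ be the largest price that is at most $(1-\eta)\min_{v\in B_i}c_v$.
> 4. For each residue modulo $D$, form the vector that offers $b_i$ to $B_i$ for every $i$ with that residue, and $\bot$ to all other nodes.
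> 5. Return the best of these vectors and the best single price.

**Theorem 5.1.** *If $P_k\le\lambda$ and $p_k/p_1\le K$, then Algorithm 2 with suitable parameters has factor $(1+o(1))\Phi(\lambda,K)$, even relative to $\mathrm{LP}$. The $o(1)$ term tends to zero as $\lambda\to\infty$, uniformly in $K$.*

*Proof.* We first check feasibility. Let $u\in B_j$ and $v\in B_i$ with $j\ge i+D$. Then $c_u>2^{D-1}c_v\ge c_v/\eta^2>\operatorname{val}(v)/\eta$. Also $x_u[\ge c_u]+x_v[\le\operatorname{val}(v)]>1$, so (2) gives
$$\alpha(u,v)\ge c_u-\operatorname{val}(v)\ge(1-\eta)c_u\ge b_j.$$
Since $b_i\le b_j$, both constraints between $u$ and $v$ hold.

Let $\mathrm{ALG}$ be the revenue returned. For each node,
$$\sum_p p\,x_v(p)=\int_0^{\operatorname{val}(v)}x_v[\ge z]\,dz\le\frac{\operatorname{val}(v)+c_v}{2}.$$
Thus $2\,\mathrm{LP}\le\mathrm{MAX}+\sum_v w_vc_v$. We split the last sum into three parts.

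Nodes with $c_v\le\eta\operatorname{val}(v)$ contribute at most $\eta\,\mathrm{MAX}$.

Each flexible node pays at least $c_v/(4\Gamma)$ in one of the $D$ vectors. These nodes therefore contribute at most $4\Gamma D\cdot\mathrm{ALG}$.

For any remaining node $v$, let $q_v$ be the smallest price above $(1-\eta)c_v$. Then $q_v\le c_v<q_v/(1-\eta)$. As $v$ is not flexible, either $q_v=p_1$ or the price preceding $q_v$ is less than $c_v/(2\Gamma)<q_v/\Gamma$. So $q_v$ takes at most $1+\log_\Gamma K$ different values. The nodes sharing one such value contribute at most $R_{\mathrm{SP}}/(1-\eta)$.

Together with (1), this yields
$$\frac{2\,\mathrm{LP}}{\mathrm{ALG}}\le(1+\eta)\lambda+\frac{1+\log_\Gamma K}{1-\eta}+4\Gamma D.$$
Take $\eta=1/\ln\lambda$ and $\Gamma=\lambda/\ln\lambda$. The right-hand side is then $(1+o(1))(\lambda+\ln K/\ln\lambda)$. Finally, $\mathrm{LP}/\mathrm{ALG}\le\lambda$ by (1). ∎

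## 6 Hardness Results

We first show that every profile gives a hardness result, and then construct the profiles.

### 6.1 From Profiles to Hard Instances

A unique game has a set $X$ of variables, a label set $\Lambda$, and constraints $(s,s',\psi)$, where $s,s'\in X$ and $\psi$ is a permutation of $\Lambda$. An assignment of lists of labels satisfies this constraint if the list of $s$ contains some $i$ with $\psi(i)$ in the list of $s'$. We use two known results.

**Theorem 6.1** (Khot and Regev [KR08]). *Assume UGC. For all $\delta,\gamma>0$ and $t\in\mathbb N$ there is a label set for which it is NP-hard to distinguish the following cases.*

- *YES: some assignment of single labels satisfies all constraints inside some set of at least $(1-\delta)|X|$ variables.*
- *NO: no assignment of lists of size at most $t$ satisfies all constraints inside any set of at least $\gamma|X|$ variables.*

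The *influence* of coordinate $i$ on a function $f$ over a product probability space is $\mathrm{Inf}_i(f)=\mathbb E[\mathrm{Var}_{y_i}f]$.

**Theorem 6.2** (Mossel [Mos10], Theorem 1.14, Proposition 1.15 and Lemma 2.9). *Let $\nu$ be a distribution on a finite set $\Omega\times\Omega'$ whose support forms a connected bipartite graph on $\Omega$ and $\Omega'$. For every $\delta>0$ there is $\tau>0$ such that the following holds in every dimension. Draw the pairs $(y_i,z_i)$ independently from $\nu$. If $f,f'$ take values in $[0,1]$, have means at least $\delta$, and satisfy $\mathbb E[f(y)f'(z)]=0$, then some coordinate has influence greater than $\tau$ on both.*

**Theorem 6.3.** *Assume UGC, and fix a profile $I$ over $P$ and $\varepsilon>0$. Given an unweighted instance $J$ over $P$, it is NP-hard to distinguish*
$$\frac{\mathrm{OPT}(J)}{\mathrm{MAX}(J)}\ge(1-\varepsilon)\frac{F(I)}{\mathrm{MAX}(I)}\qquad\text{from}\qquad\frac{\mathrm{OPT}(J)}{\mathrm{MAX}(J)}\le(1+\varepsilon)\frac{\mathrm{OPT}(I)}{\mathrm{MAX}(I)},$$
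*provided the first bound exceeds the second.*

*Proof.* Let $V$ be the node set of $I$, and fix a small rational $\delta>0$. Let $\Omega_v$ consist of $\bot$ and the support of $x_v$. Call $(a,b)\in\Omega_u\times\Omega_v$ *allowed* if one entry is $\bot$ or $a-b\le d(x_u,x_v)$.

For every ordered pair $(u,v)$, the offers $x_u,x_v$ have a coupling on allowed pairs. Indeed, draw $U$ uniformly from $(0,1)$ and take
$$a=\max\{p:x_u[\ge p]\ge U\},\qquad b=\min\{q:x_v[\le q]>1-U\},$$
with $\bot$ for an empty set. The marginals are $x_u$ and $x_v$. If neither entry is $\bot$, then $x_u[\ge a]+x_v[\le b]>1$, so the pair is allowed.

To *erase* a symbol means to replace it by $\bot$ with probability $\delta$, independently of everything else. Erasing keeps allowed pairs allowed. Let $\nu_{uv}$ be the coupling above with both entries erased. Its support contains every pair with an entry $\bot$, so it is connected. Let $\mu'_v$ and $\mu_v$ be the distributions obtained from $x_v$ by erasing once and twice. The marginals of $\nu_{uv}$ are $\mu'_u$ and $\mu'_v$.

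Choose $\tau$ from Theorem 6.2 to work for all the $\nu_{uv}$. We reduce from Theorem 6.1 with $\gamma=\delta/(k|V|)^2$ and $t=\lceil2/(\delta\tau)\rceil$.

The instance $J$ has a node $(s,v,y)$ for each $s\in X$, $v\in V$ and $y\in\Omega_v^\Lambda$. Its value is $\operatorname{val}(v)$ and its weight is $w_v\mu_v^{\otimes\Lambda}(y)/|X|$. Thus $\mathrm{MAX}(J)=\mathrm{MAX}(I)$. For every constraint $(s,s',\psi)$ and all $u,v\in V$, we require
$$\pi_{(s,u,y)}-\pi_{(s',v,z)}\le d(x_u,x_v)$$
whenever all the pairs $(y_i,z_{\psi(i)})$ are allowed. If an ordered pair of nodes receives several bounds, we keep the smallest. The weights have a common denominator of size $O(|X|)$, so scaling and copying make $J$ unweighted in polynomial time. We analyze the weighted form.

In the YES case, offer $y_i$ to $(s,v,y)$ if $s$ lies in the satisfied set and has label $i$. Offer $\bot$ to all other nodes. This is feasible and earns at least $(1-\delta)^3F(I)$.

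In the NO case, fix a feasible price vector. For $y$ drawn from $(\mu'_v)^{\otimes\Lambda}$, let $f_{s,v,p}(y)$ be the probability that $(s,v,\tilde y)$ pays $p$, where $\tilde y$ results from erasing each coordinate of $y$. The mean of $f_{s,v,p}$ is the weighted fraction of the nodes $(s,v,\cdot)$ that pay $p$.

Each such function $f$ has total influence at most $1/\delta$. To see this, write $f=\mathbb E_Sf_S$, where $S$ is the random set of coordinates left intact. Each $f_S$ is $\{0,1\}$-valued and depends only on $y_S$. The Efron–Stein components satisfy $f^{=A}=\mathbb E_S[\mathbf 1_{A\subseteq S}f_S^{=A}]$. By Cauchy–Schwarz,
$$\sum_i\mathrm{Inf}_i(f)=\sum_A|A|\,\|f^{=A}\|_2^2\le\sum_A|A|(1-\delta)^{|A|}\,\mathbb E_S\|f_S^{=A}\|_2^2\le\frac1\delta.$$

Call $(v,p)$ *frequent at $s$* if $f_{s,v,p}$ has mean at least $\delta$. Call $s$ *bad* if it has frequent pairs $(u,p)$ and $(v,q)$ with $p-q>d(x_u,x_v)$.

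Suppose that at least $\delta|X|$ variables are bad. Then a set $X'$ of at least $\gamma|X|$ of them share the same witness $(u,p,v,q)$. Give each $s\in X'$ the list of coordinates with influence greater than $\tau$ on $f_{s,u,p}$ or on $f_{s,v,q}$. These lists have size at most $t$. For a constraint $(s,s',\psi)$ inside $X'$, draw the pairs $(y_i,z_{\psi(i)})$ from $\nu_{uv}$. Feasibility gives $\mathbb E[f_{s,u,p}(y)f_{s',v,q}(z)]=0$, so the lists satisfy the constraint by Theorem 6.2. This contradicts the NO case.

If $s$ is not bad, give each $v\in V$ its largest frequent price at $s$, or $\bot$ if it has none. This vector is feasible for $I$. Infrequent prices account for at most a $\delta k$ fraction of the nodes $(s,v,\cdot)$. Averaging over $s$, and bounding the bad variables by $\mathrm{MAX}(I)$, we obtain
$$\mathrm{OPT}(J)\le\mathrm{OPT}(I)+\delta(k+1)\mathrm{MAX}(I).$$
Taking $\delta$ small completes the proof. ∎

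**Corollary 6.4.** *Assume UGC. For every fixed $P$, it is NP-hard to achieve any constant factor below $g(P)$. By Proposition 3.2, every factor above $g(P)$ is achievable.*

In all the profiles below, the value of a node is the largest price in the support of its offer.

### 6.2 Hardness for General Price Sets

Our price sets consist of narrow tiers separated by wide gaps. A node that pays a price in its own tier puts a floor under the prices of all lower tiers. Between these floors and their values, the nodes of a lower tier must form a strictly decreasing chain, so very few of them can be served.

Fix integers $L\ge0$ and $m,\Gamma\ge2$. Put
$$N=m(m+1),\qquad\sigma_j=(N+m)^{L-j},\qquad T=(N+m)^L.$$
Choose an integer $q_1\ge mT$ and let $q_{j+1}=2\Gamma q_j$. For $1\le j\le L$, *tier $j$* consists of the prices $q_j,q_j+1,\dots,q_j+T$. The set $P$ is the union of the tiers and a possibly empty set $P^0$ of prices at most $q_1/\Gamma$. Each tier contributes at most $1+T/q_j\le1+1/m$ to $P_k$.

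For $1\le j\le L$ and $1\le i\le N$, the *tier node* $(j,i)$ has weight $1/(Nq_j)$. Its offer puts mass $1/(m+1)$ on each of the $m$ prices
$$q_j+\sigma_j(i+h),\qquad h=1,\dots,m,$$
all of which lie in tier $j$. The tier nodes contribute at least $Lm/(m+1)$ to $F$, and between $L$ and $L(1+1/m)$ to $\mathrm{MAX}$.

Given a price vector, call $(j,i)$ *high* if it pays at least $q_j$. A high node $u$ of tier $j$ satisfies
$$\operatorname{val}(u)-\pi_u\le\sigma_j(N+m)\le T.\tag{4}$$

**Lemma 6.5.** *In any feasible price vector of a profile containing the tier nodes, the high nodes earn at most $(1+\frac1m)(1+\frac Lm)$ in total, and the other tier nodes earn at most $L/\Gamma$.*

*Proof.* Every price below $q_j$ is at most $q_j/\Gamma$, which proves the second bound.

For the first, let $j^*$ be the largest tier with a high node $u$. That tier earns at most $1+1/m$. Consider a tier $j<j^*$, and write the price of each served node $(j,i)$ as $q_j+\sigma_j(i+t_i)$ with $t_i$ real. Its value gives $t_i\le m$. By (4) we have $\operatorname{val}(u)-\pi_u\le\sigma_j$, so Lemma 3.1(b) gives $t_i\ge0$.

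Now let $i<i'$. The offer of $(j,i')$ has mass $\frac{m-h'+1}{m+1}$ on its $h'$-th price and above. The offer of $(j,i)$ has mass $\frac h{m+1}$ on its $h$-th price and below. These sum to more than 1 only if $h'\le h-1$. Therefore
$$d\big(x_{(j,i')},x_{(j,i)}\big)\le\sigma_j(i'-i-1),$$
and if both nodes are served then $t_{i'}\le t_i-1$.

All the $t_i$ lie in $[0,m]$, so at most $m+1$ nodes of tier $j$ are served. They earn at most $\frac{m+1}N(1+\frac1m)=\frac1m(1+\frac1m)$. Summing over the tiers proves the lemma. ∎

**Theorem 6.6.** *Assume UGC. For every integer $L\ge2$ and every sufficiently small $\varepsilon>0$, there is a fixed price set with $P_k\le L+\varepsilon$ on which it is NP-hard to distinguish*
$$\mathrm{OPT}\ge(1-\varepsilon)\mathrm{MAX}\qquad\text{from}\qquad\mathrm{OPT}\le(1+\varepsilon)\mathrm{MAX}/L.$$

*Proof.* Use only the tier nodes, with $P^0=\emptyset$ and $\Gamma=m$. We have $P_k\le L(1+1/m)$. As $m\to\infty$, both $F$ and $\mathrm{MAX}$ tend to $L$, while $\mathrm{OPT}\le1+o(1)$ by Lemma 6.5. Fix a large $m$ and apply Theorem 6.3. ∎

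The factor of [AFMS21] on this price set is at most $L+\varepsilon$. Letting $\varepsilon\to0$ shows that no positive constant can be subtracted from it for all price sets, unless $\mathrm P=\mathrm{NP}$ or UGC fails.

When the spread allows only a few tiers, we place closely spaced prices underneath them. A fractional solution profits from both parts, whereas a price vector must essentially choose one.

**Theorem 6.7.** *Assume UGC. For every $\varepsilon>0$, every sufficiently large $\lambda$ and every $K\ge e^{\lambda-1}$, there is a price set with $P_k\le\lambda$ and $p_k/p_1\le K$ on which it is NP-hard to achieve factor $(1-\varepsilon)\Phi(\lambda,K)$.*

*Proof.* Take $m=\lceil\lambda^2\rceil$, $\Gamma=\lceil\lambda\ln\lambda\rceil$, and
$$L=\Big\lfloor\min\Big\{\lambda-3,\ \frac{\ln K-\lambda+1}{\ln(2\Gamma)}\Big\}\Big\rfloor,\qquad M=\lfloor me^{\lambda-L-2}\rfloor.$$
Let $P^0=\{2Tb:\ b=m,\dots,M-1\}$ and $q_1=2TM\Gamma$. The sum $\mu=\sum_{b=m}^{M-1}\frac1{b+1}$ lies between $\lambda-L-3$ and $\lambda-L-2$. Hence
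$$P_k\le1+\mu+L(1+1/m)\le\lambda,\qquad p_k/p_1\le(M/m)(2\Gamma)^L\le K.$$

Besides the tier nodes, the profile has one *base node* for each price $2Tb\in P^0$. It has weight $\frac1{2Tb(b+1)}$, and its offer puts mass $\frac12$ on $2Tb$. Thus
$$F\ge\frac{Lm}{m+1}+\frac\mu2\ge\frac{\lambda+L}2-O(1)\ge(1-o(1))\Phi(\lambda,K).$$
The last step uses $\ln(2\Gamma)=(1+o(1))\ln\lambda$, which gives $L\ge\min\{\lambda,\ln K/\ln\lambda\}-o(\lambda)$ uniformly in $K$.

Consider a feasible price vector. By Lemma 3.1(a), all served base nodes pay a common price $2Tb$. They earn at most $b\sum_{b'\ge b}\frac1{b'(b'+1)}\le1$. If no tier node is high, the total revenue is therefore at most $1+L/\Gamma$.

If some tier node is high, then (4) and Lemma 3.1(b) force each served base node to pay at least its value minus $T$. The prices in $P^0$ are $2T$ apart, so it pays exactly its value. Hence at most one base node is served, and it earns at most $1/m$. By Lemma 6.5, the total is at most $\frac1m+(1+\frac1m)(1+\frac Lm)+\frac L\Gamma$.

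In both cases the revenue is at most $1+o(1)$, and Corollary 6.4 applies. ∎

### 6.3 Hardness for Three Prices

A profile with four nodes matches Algorithm 1.

**Theorem 6.8.** *If $k=3$ and $p_2^2\le p_1p_3$, then $g(P)\ge\rho(P)$. If also $p_2\ge2p_1$, then $g(P)=\rho(P)$, and under UGC it is NP-hard to achieve any constant factor smaller than that of Algorithm 1.*

*Proof.* Let $\phi=p_1/p_2$ and $r=p_2/p_3$, so that $r\le\phi$. Put
$$\beta=\frac{\phi(1+r)}{1-\phi r}.$$
For $i=1,2,3$, node $a_i$ has weight $1/p_i$ and mass $\frac12$ on $p_i$. Node $b$ has weight $\beta/p_3$ and mass 1 on $p_3$. Then $F=\frac32+\beta$. We show that $\mathrm{OPT}\le1+\beta$.

This is clear if no $a_i$ is served. Otherwise the served $a_i$ pay a common price $p$, by Lemma 3.1(a). Let $i$ be the largest served index. By Lemma 3.1(b), node $b$ pays at most $p+p_3-p_i$. There are four cases.

- If $p=p_i$, no other $a_j$ is served, and the revenue is at most $1+\beta$.
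- If $i=3$ and $p=p_1$, the revenue is at most $1+\phi+\phi r+\phi r\beta=1+\beta$.
- If $i=3$ and $p=p_2$, the revenue is at most $1+r+r\beta$.
- If $i=2$ and $p=p_1$, node $b$ pays at most $p_2$, and the revenue is at most $1+\phi+r\beta$.

The last two quantities are at most $1+\beta$, because
$$(1-r)\beta=\phi\,\frac{1-r^2}{1-\phi r}\ge\phi\ge r.$$
Thus $g(P)\ge1+\frac1{2(1+\beta)}=\rho(P)$. The remaining claims follow from Theorem 4.1 and Corollary 6.4. ∎

**Theorem 6.9.** *We have $\frac{101}{84}\le g(\{1,2,3\})\le\frac{11}9$. In particular, for this price set a $9/11$ fraction of the optimal revenue can be obtained in polynomial time, while under UGC any constant fraction above $84/101$ is NP-hard to obtain.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, use the following profile, which has $F=101/2$.

| node | $a$ | $a'$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ |
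|---|---|---|---|---|---|---|---|---|
| weight | 14 | 6 | 7 | 5 | 3 | 3 | 1 | 2 |
| $4x(1)$ | 2 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $4x(2)$ | 0 | 0 | 2 | 2 | 1 | 1 | 0 | 0 |
| $4x(3)$ | 0 | 0 | 0 | 2 | 2 | 3 | 3 | 4 |

Call $z_1,\dots,z_6$ the *path*. The definition of $d$ gives these constraints on served nodes.

1. The price of $z_{i+1}$ is at most that of $z_i$.
2. The prices 1 and 3 do not both occur on the path.
3. If $a$ is served, then $z_1$ pays at most 1 and $z_2$ pays at most 2.
4. If $a'$ is served, then $z_1,z_3,z_5$ pay at most 1 and $z_2,z_4$ pay at most 2.

The weight that follows $z_i$ on the path is $14,9,6,3,2,0$ for $i=1,\dots,6$. This is always at most twice the weight of $z_i$.

Suppose all prices on the path are at most $c+1$, and some $z_j$ pays at most $c$ or is unserved. By constraint 1, a later node can pay $c+1$ only after the first unserved $z_i$ with $i\ge j$. Compared with charging $c$ to all of $z_j,\dots,z_6$, we lose $c\,w_{z_i}$ at that node and gain at most $2w_{z_i}$ after it. So these nodes earn at most $c$ times their total weight if $c=2$, and at most their total weight plus 7 if $c=1$.

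We now show that $\mathrm{OPT}\le42$.

*Case (i): neither $a$ nor $a'$ is served.* Since $\operatorname{val}(z_1)=2$, the path earns at most $2\cdot21=42$.

*Case (ii): $a$ is served and $a'$ is not.* If price 1 occurs on the path, then price 3 does not, and the path earns at most $21+7=28$. Otherwise $z_1$ is unserved and $z_2$ does not pay 3, so the path earns at most $2\cdot14=28$. Node $a$ adds 14.

*Case (iii): $a'$ is served.* If price 1 does not occur on the path, then $z_1,z_3,z_5$ are unserved, and the path earns at most $10+6+6=22$. Otherwise price 3 does not occur, and an even-indexed node can pay 2 only if its predecessor is unserved. The pairs $(z_1,z_2)$, $(z_3,z_4)$, $(z_5,z_6)$ then earn at most $12$, $6$ and $4$, again 22 in total. Nodes $a$ and $a'$ add at most 20.

Hence $g(\{1,2,3\})\ge101/84$, and Corollary 6.4 gives the hardness. ∎

## Concluding remarks

Under UGC, the approximability of Inequity Aversion Pricing on any fixed price set is given by the integrality gap $g(P)$. On tiered price sets this gap is essentially the guarantee of a single price, so the general bound of [AFMS21] is tight. Improvements must use further properties of the price set, such as its spread or its size.

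We have not determined $g(\{1,2,3\})$, and a formula covering all sets of three prices remains open. It would also be interesting to know which of our lower bounds persist when all edges carry the same symmetric difference bound.
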